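# Max-share: Value Sharing Removes the Rare-Action Bottleneck at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage-based algorithms measure all actions at a state against one shared value. Saha et al. (2026) gave finite-sample guarantees for such a method, V-share. They asked whether value sharing can improve on the sample complexity of Q-learning, which is limited by rarely sampled actions. We show that it gives the minimax rate with no dependence on rare suboptimal actions.

Our algorithm, **Max-share**, is constant-stepsize Q-learning from a low initial table, with one change: the TD error subtracts the shared state value in place of the sampled entry. It keeps one table and reads each sample once. It uses no confidence penalties, visit counts, importance weights, reference functions or replay. With independent samples, its final greedy policy competes with every policy that the data cover. It is $\varepsilon$-optimal after $\widetilde O\big(|\mathcal S|C^\star(1-\gamma)^{-3}\varepsilon^{-2}\big)$ samples when $\varepsilon\le1-\gamma$, where $C^\star$ is the single-policy concentrability coefficient.

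A two-timescale version, also free of penalties, attains this leading term online from a Markovian trajectory. For independent samples it extends the optimal range to $\varepsilon\le1$. Lower bounds show that the design matters. Importance weighting admits no such guarantee, and any fixed amount of incomplete sharing, Q-learning included, needs order $\varepsilon^{-3}$ samples with constant stepsizes.

## 1 Introduction

A reinforcement learning agent often has to learn from transitions that another policy generated. Q-learning (Watkins and Dayan, 1992) does this with one number per state-action pair and one update per transition. Write $H=(1-\gamma)^{-1}$ for the effective horizon and $\mu_{\min}$ for the sampling frequency of the rarest pair. Q-learning estimates the optimal action values to accuracy $\varepsilon$ from about $H^4/(\mu_{\min}\varepsilon^2)$ transitions, and this is tight (Li et al., 2024a; Peng, 2026).

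If the goal is a good policy, this cost is too high in two ways. The optimal power of $H$ is three. Also, only the actions of one good policy need to be sampled often (Rashidinejad et al., 2021; Li et al., 2024b). The established model-free remedy combines variance reduction for the first problem with lower confidence bounds for the second (Yan et al., 2023).

Value sharing offers a different route. Dueling and related methods split an action value into a state value and an advantage, so that one update moves all actions at a state (Baird, 1993; Wang et al., 2016; Tang et al., 2023; Daley et al., 2025). Saha et al. (2026) combine sharing with importance weights in V-share and prove convergence under Markovian sampling. Within their framework, the dependence on the smallest action probability $b_{\min}$ improves from $b_{\min}^{-3}$ to $b_{\min}^{-2}$. They leave open whether sharing itself yields better sample complexity. We study the strongest form of that question:

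*Can value sharing alone remove the dependence on rare actions and attain the minimax sample complexity, in one pass over the data?*

**Contributions.** The answer is yes, provided that sharing is complete and importance weights are dropped.

1. We prove an oracle inequality for the last greedy policy of a one-table, constant-stepsize update. It holds for all comparator policies and initial states at once, does not involve the number of actions, and yields the minimax rate (Theorem 3.1).
2. The main step is a structural result. Although the update is not order preserving, its state values are nearly nondecreasing in time, however uneven the sampling frequencies are (Proposition B.3).
3. A two-timescale version attains the minimax leading term on a Markovian trajectory. For independent samples, its burn-in term is smaller than that of variance-reduced pessimistic Q-learning by a factor $H$, up to logarithms (Theorem 3.2).
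4. We show that V-share and partial sharing do not have these guarantees (Theorem 3.3).

**Related work.** The table compares sample sizes for independent data, omitting logarithms. The first row concerns value estimation.

| Method | Samples | Needed besides a table |
|---|---|---|
| Q-learning (Li et al., 2024a) | $H^4/(\mu_{\min}\varepsilon^2)$ | nothing |
| Pessimistic Q-learning (Yan et al., 2023) | $\lvert\mathcal S\rvert C^\star H^5/\varepsilon^2$ | counts, penalties |
| Its variance-reduced form | $\lvert\mathcal S\rvert C^\star(H^3/\varepsilon^2+H^4/\varepsilon)$ | counts, penalties, references, epochs |
| Pessimistic value iteration (Li et al., 2024b) | $\lvert\mathcal S\rvert C^\star H^3/\varepsilon^2$ | a model, penalties |
| Theorem 3.1 | $\lvert\mathcal S\rvert C^\star(H^3/\varepsilon^2+H^4/\varepsilon)$ | nothing |
| Theorem 3.2 | $\lvert\mathcal S\rvert C^\star(H^3/\varepsilon^2+H^3/\varepsilon)$ | an average and an action per state |

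The form of our basic update is not new. It is an asynchronous, small-stepsize version of dynamic policy programming with a hard maximum (Azar et al., 2012), and a limiting case of advantage learning (Bellemare et al., 2016). Its ability to average errors goes back to Azar et al. Kozuno et al. (2022) used this ability to obtain minimax rates with a generative model, which samples all pairs equally. What we add is that, under unequal sampling, a small stepsize produces the right amount of pessimism.

The resulting implicit penalty resembles implicit exploration in offline bandits (Gabbianelli et al., 2024) and $\chi^2$ regularization (Huang et al., 2025). Sakhi et al. (2026) identify implicit pessimism in off-policy objectives for language models. Hao et al. (2026) avoid pessimism for a KL-regularized objective, whereas our objective is unregularized.

Our proofs use the total-variance idea of Azar et al. (2013). Keeping value estimates monotone, as our second algorithm does, appears in Yan et al. (2023) and Jin et al. (2024). Appendix B borrows running-maximum weights from Azéma and Yor (1979), and its comparison of time windows is in the spirit of Korevaar's (1983) convexity maximum principle.

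## 2 Problem Setup

**Discounted MDP and sampling model.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $\gamma\in[0,1)$. Rewards $R\in[0,1]$ may be random, with mean $r(s,a)$. We write $V^\pi$ for the value of a policy, $V^\star,Q^\star$ for the optimal values, and $\pi^\star$ for a deterministic optimal policy.

**Assumption 1 (Batched sampling).** Let $\mu$ be a distribution on $\mathcal S\times\mathcal A$, possibly with zero entries. The learner receives $T=K\tau$ transitions $(s,a,R,s')$ in $K$ independent batches of size $\tau$. Each pair $(s,a)$ has marginal law $\mu$. Given this pair and all earlier transitions, $(R,s')$ follows the MDP.

Fix a failure probability $\xi\in(0,1)$ and put $\iota:=\log(25T^2/\xi)$.

Independent sampling is the case $\tau=1$. Now consider one trajectory of a fixed behavior policy $\pi_b$ whose state chain is ergodic, with stationary law $d$. Choose $\tau$ so that after $\tau$ steps the chain is within $\xi/T$ of $d$ in total variation, from every start. Some $\tau=O(t_{\rm mix}\iota)$ suffices. Alternately skip $\tau$ transitions and keep $\tau$ transitions. Couple the first state of each kept segment with a fresh draw from $d$. A trajectory of length $2T$ then agrees with data satisfying Assumption 1, for $\mu(s,a)=d(s)\pi_b(a|s)$, except with probability $\xi$.

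**Coverage.** Let $d^\pi$ be the normalized discounted state-action occupancy of $\pi$ from an initial law $\rho$. With $0/0=0$, define
$$
\mathcal C^\pi:=\sum_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)}.
$$
The usual coefficients are $C^\star=\max d^{\pi^\star}/\mu$ and $C_{\rm clip}=\max\big(\min\{d^{\pi^\star},1/|\mathcal S|\}/\mu\big)$. Since $d^{\pi^\star}$ has at most $|\mathcal S|$ nonzero entries,
$$
\mathcal C^{\pi^\star}\le\min\{|\mathcal S|C^\star,\ 2|\mathcal S|C_{\rm clip},\ 1/\mu_{\min}\}.
$$
In the worst case, every algorithm needs order $|\mathcal S|C_{\rm clip}H^3/\varepsilon^2$ independent samples to find a policy that is $\varepsilon$-optimal from $\rho$ (Li et al., 2024b). We therefore call $\mathcal C^{\pi^\star}H^3/\varepsilon^2$ the minimax rate.

For a stepsize $\alpha$, our bounds use the **lag** of a policy:
$$
\mathrm{Lag}^\pi(s):=H\,\mathbb E^\pi_s\sum_{i\ge0}\gamma^i\min\Big\{1,\frac1{\alpha T\mu(s_i,a_i)}\Big\},
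\qquad
\mathbb E_{s\sim\rho}\,\mathrm{Lag}^\pi(s)\le\frac{H^2\mathcal C^\pi}{\alpha T}.
\tag{1}
$$

**Q-learning and value sharing.** Let $\delta=R+\gamma\max_{a'}Q(s',a')-Q(s,a)$ be the TD error. V-share represents $Q=V+A$ and performs
$$
V(s)\leftarrow V(s)+\alpha\delta,\qquad A(s,a)\leftarrow A(s,a)+\alpha\beta\,\delta/\pi_b(a|s).
\tag{2}
$$
We share through the maximum instead. For a table $X$ and $\psi\in[0,1]$, set
$$
V(s)=\max_aX(s,a),\qquad Q=(1-\psi)V+\psi X,\qquad X(s,a)\leftarrow X(s,a)+\alpha\delta.
\tag{3}
$$
Every unsampled action receives a fraction $1-\psi$ of each change in the state value. The choice $\psi=1$ is Q-learning, and $\psi=0$ is complete sharing.

> **Algorithm 1 (Max-share).** Set $X_0\equiv-H$ and write $V_t(s)=\max_aX_t(s,a)$.
>
> 1. For $t=0,\dots,T-1$, observe $(s_t,a_t,R_t,s_t')$ and change one entry:
> $$X_{t+1}(s_t,a_t)=X_t(s_t,a_t)+\alpha\big[R_t+\gamma V_t(s_t')-V_t(s_t)\big].$$
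> 2. Return any $\hat\pi$ with $\hat\pi(s)\in\arg\max_aX_T(s,a)$.

## 3 Main Results

Section 3.1 describes the mechanism informally. Sections 3.2 and 3.3 state the guarantees, and Section 3.4 gives the lower bounds.

### 3.1 Max-share Algorithm

Let $\bar V$ be the time average of $V_t$, and let $N=T\mu(s,a)$. The increments of $X$ are affine in $V_t$, so up to sampling noise,
$$
r(s,a)+\gamma(P\bar V)(s,a)-\bar V(s)\approx\frac{X_T(s,a)+H}{\alpha N}.
$$
The numerator is at most $2H$ for every action. For a greedy action that has moved well above its initial value, it is of order $H$. Thus $\bar V$ behaves like the optimal value for the reward $r-\Theta(H)/(\alpha N)$. A count-based penalty appears although nothing is counted.

A pair whose TD error has variance $\sigma^2$ has statistical error about
$$
\frac{\sigma}{\sqrt N}\le\frac{H}{\alpha N}+\frac{\alpha\sigma^2}{H}.
$$
The penalty covers the first term. If the variances along a trajectory sum to $O(H^2)$, the second term costs only $O(\alpha H)$.

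The difficulty is to prove this variance bound. Under partial coverage, $V_t$ need not approach $V^\star$ uniformly, and the pairs evolve on arbitrarily different timescales.

### 3.2 Finite-Time Guarantees

**Theorem 3.1 (Oracle inequality for Max-share).** *Let Assumption 1 hold with $\tau=1$, and let $0<\alpha\le2^{-20}/(H^2\iota)$. With probability at least $1-\xi$, the output of Algorithm 1 satisfies, for every policy $\pi$ and every state $s$,*
$$
V^\pi(s)-V^{\hat\pi}(s)\le896\,\alpha H\iota+3\,\mathrm{Lag}^\pi(s).
$$

**Proof sketch.** The full proof is in Appendix B.

1. **Splitting the noise.** The accumulated noise is a bounded displacement of the table plus a reward perturbation proportional to the local variance.
2. **Near-monotonicity.** The difference between averages of the state value over two adjacent time windows obeys a discounted maximum principle. Hence $V_t(s)$ never falls more than $\sqrt H/2$ below its running maximum.
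3. **Weighted summation.** We sum the increments of $X$ with weights built from that running maximum. The weights make the variance terms telescope. They are also monotone in time, so summation by parts controls the sums.

*Implications of Theorem 3.1.* Take $\alpha=\min\{\varepsilon/(1792H\iota),\,2^{-20}/(H^2\iota)\}$. By (1), the value of $\hat\pi$ from $\rho$ is at least that of $\pi$ minus $\varepsilon$ once
$$
T\gtrsim\mathcal C^\pi\iota\Big(\frac{H^3}{\varepsilon^2}+\frac{H^4}{\varepsilon}\Big).
$$
For $\varepsilon\le1/H$, this is the minimax rate up to one logarithm. To our knowledge, it is the first minimax guarantee under single-policy coverage for a one-pass algorithm with no explicit penalty.

**Remark 1 (Accuracy and speed).** The stepsize is chosen without knowledge of $\mu$ or any coverage coefficient. Coverage determines only when the target accuracy is reached. If $\pi^\star$ is not covered, the same run competes with the best policy that is.

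### 3.3 Two-Timescale Max-share

We now add a slow value, updated with stepsize $1/(k+1)$, and use it as a floor for the shared value. The table keeps its constant stepsize and its linear increments.

> **Algorithm 2 (Two-timescale Max-share).** Set $X_0\equiv-H$ and $V_0\equiv0$, and let $\hat\pi$ be any deterministic policy. For $k=0,\dots,K-1$:
>
> 1. Set $Y_k(s)=\max\{V_k(s),\max_aX_k(s,a)\}$.
> 2. Wherever $Y_k(s)>V_k(s)$, record $\hat\pi(s)\in\arg\max_aX_k(s,a)$.
> 3. Set $V_{k+1}=V_k+(Y_k-V_k)/(k+1)$.
> 4. For each transition of batch $k$, add $\alpha[R+\gamma Y_k(s')-Y_k(s)]$ to $X(s,a)$. Call the result $X_{k+1}$.
>
> Return $\hat\pi$.

No transitions are stored. The slow value has a closed form between visits to a state, so steps 1–3 can be carried out lazily.

**Theorem 3.2 (Finite-time guarantee for two-timescale Max-share).** *Let Assumption 1 hold, and let $0<\alpha\le2^{-12}/(\tau H\iota^3)$. With probability at least $1-\xi$, the output of Algorithm 2 satisfies, for every state $s$,*
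$$
V^\star(s)-V^{\hat\pi}(s)\le1728\,\alpha H\iota+25\,\mathrm{Lag}^{\pi^\star}(s).
$$
*On a Markovian trajectory of length $2T$, batched as in Section 2, the same holds with probability at least $1-2\xi$.*

**Proof sketch.** The full proof is in Appendix C. The floor bounds the fluctuations of $Y_k$ by the time average of the shortfall $V^\star-V_k$. We then show that this average is at most $12\iota$ times the current shortfall, up to a small additive error, at every state. The implicit penalty is what makes this comparison hold. The variance caused by the fluctuations then acts only as a slight change of the discount factor.

*Implications of Theorem 3.2.* With $\alpha=\min\{\varepsilon/(3456H\iota),\,2^{-12}/(\tau H\iota^3)\}$, the output is $\varepsilon$-optimal from $\rho$ once
$$
T\gtrsim\mathcal C^{\pi^\star}\Big(\frac{H^3\iota}{\varepsilon^2}+\frac{\tau H^3\iota^3}{\varepsilon}\Big).
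$$
The mixing time does not enter the leading term, and $b_{\min}$ does not enter at all. The second term improves on the $|\mathcal S|C^\star H^4/\varepsilon$ term of Yan et al. (2023) when $\tau\ll H$, up to logarithms. We claim no improvement of that term for slower mixing.

### 3.4 Importance Weighting and Partial Sharing

**Theorem 3.3 (Lower bounds).** *Let $\gamma=0$ and $\tau=1$. There is a universal $c>0$ such that the following hold for every $T\ge1$.*

*(a) There is an instance with $\mathcal C^{\pi^\star}\le6/5$ on which the greedy policy of V-share (2) loses $1/4$ with probability at least $1/30$. This holds for all constants $\alpha,\beta>0$ with $\alpha(1+2\beta)\le1$, all $V_0\in[-1,0]$, and $A_0=0$.*

*(b) Fix $\alpha,\psi\in(0,1]$ and a constant initial table in $[-1,0]$. There is an instance with $\mathcal C^{\pi^\star}\le258$ on which the greedy policy of (3) loses at least $c(\psi/T)^{1/3}$ with probability at least $c$.*

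**Proof sketch.** The full proof is in Appendix D. In (a), one lucky sample of a very rare action outweighs all other data. In (b), the table forgets differences between actions after about $1/(\alpha\psi)$ visits, which leaves noise of size $\sqrt{\alpha\psi}$. It also incurs a lag of $1/(\alpha T)$, and no stepsize makes both small enough.

*Implications of Theorem 3.3.* Part (a) is consistent with the bounds of Saha et al. (2026), which depend on $b_{\min}$. It shows that this dependence cannot be removed. Part (b) shows that (3) needs order $\psi/\varepsilon^3$ samples. Within this family, the minimax rate requires sharing all but an $O(\varepsilon)$ fraction of each value change.

## 4 Discussion and Future Work

**Key take-aways.** Complete sharing makes the table a running sum of advantages, so no sample is forgotten. A small stepsize and a low initial value keep an action from becoming greedy until it has gathered enough evidence. The first property does the work of variance reduction, and the second does the work of a confidence penalty. Importance weighting destroys the second property.

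**Future work.** We do not prove optimality for $\varepsilon$ between $1$ and $H$, where the model-based method is optimal. Algorithm 2 needs an upper bound on the mixing time, and we have no guarantee for Algorithm 1 on a trajectory that is not subsampled. Our constants are not optimized, and we report no experiments. Changing behavior policies and function approximation are not treated.

# Appendix

## Overview of the Appendix

- **Appendix A** gives notation and a concentration lemma.
- **Appendix B** proves near-monotonicity and Theorem 3.1.
- **Appendix C** proves Theorem 3.2.
- **Appendix D** proves Theorem 3.3.

Auxiliary symbols in Appendices B–D are local to each appendix.

## A Background Derivations

For $v:\mathcal S\to\mathbb R$, define the following functions of $(s,a)$:
$$
\mathcal Lv=\gamma Pv-v,\qquad
\mathcal Gv=r+\mathcal Lv,\qquad
\mathcal Mv=\gamma Pv+v,
$$
$$
\mathcal Ev=\gamma\sum_{s'}P(s'|s,a)\big(v(s')-v(s)\big)^2.
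$$
Products and inequalities are pointwise. The map $\mathcal G$ is affine, and $\mathcal L1=-1/H$. Expanding the square gives
$$
v\,\mathcal Gv=\tfrac12\mathcal L(v^2)-\tfrac12\mathcal Ev+rv-\frac{v^2}{2H}.
\tag{4}
$$

Let $v_k$ be determined by the batches before batch $k$, and let $\mathbb E_k$ condition on those batches. Let $D_k(s,a)$ be the sum of $R+\gamma v_k(s')-v_k(s)$ over the transitions from $(s,a)$ in batch $k$. Then $\mathbb E_kD_k=\tau\mu\,\mathcal Gv_k$.

**Lemma A.1 (Concentration).** *Suppose these TD errors are bounded by $B$ in absolute value. Fix at most two values $\lambda\in(0,1/(\tau B)]$. With probability at least $1-\xi$, for these values, all pairs and all intervals $I\subseteq\{0,\dots,K-1\}$,*
$$
\Big|\sum_{k\in I}(D_k-\tau\mu\,\mathcal Gv_k)\Big|\le\frac\iota\lambda+\lambda\sum_{k\in I}\mathbb E_kD_k^2.
$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\mathbb E_k\exp\{\pm\lambda(D_k-\mathbb E_kD_k)-\lambda^2\mathbb E_kD_k^2\}\le1.
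$$
Apply Ville's inequality for each sign, each $\lambda$, each starting index, and each pair with $\mu>1/T$. There are fewer than $T$ such pairs, so the failure probability is at most $4T^2e^{-\iota}$.

Let $j=\lfloor\iota\rfloor$. A pair with $\mu\le1/T$ appears in $j$ or more batches with probability at most $(T\mu)^j/j!\le T\mu/j!$. Since $j!\ge e^{j-2}$, these probabilities sum to at most $Te^{3-\iota}$. If such a pair appears in fewer batches, the left side of the claim is at most $(j-1)\tau B+B\le\iota/\lambda$.

Finally, $(4+e^3)T^2e^{-\iota}\le\xi$. ∎

## B Single-Timescale Max-share: Detailed Analysis

Add $1$ to all rewards and $H$ to all table entries. This changes neither the TD errors, nor the output, nor differences between policy values. So in this appendix $R\in[1,2]$, $X_0=0$, and $V^\pi\ge H$ for every $\pi$.

We have $0\le V_t\le2H$. Indeed, an updated entry is at most $(1-\alpha)V_t(s)+\alpha(R+\gamma V_t(s'))$, with equality if the action was greedy. If it was not greedy, $V_t(s)$ cannot decrease.

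TD errors are therefore bounded by $2H$. Writing one as $(R-V_t(s)/H)+\gamma(V_t(s')-V_t(s))$ shows that $\mathbb E_tD_t^2\le\mu(8+2\mathcal EV_t)$.

We work on the event of Lemma A.1 for
$$
\lambda_1=2^{-13}H^{-3/2},\qquad\lambda_2=4\alpha\iota/H.
$$
The rest of the argument is deterministic.

### B.1 Splitting the noise

**Lemma B.1.** *For each $\lambda\in\{\lambda_1,\lambda_2\}$ there are tables $x_t,g_t$ with $x_0=0$ and*
$$
|x_t-X_t|\le\frac{\alpha\iota}\lambda,\qquad
x_{t+1}-x_t=\alpha\mu g_t,\qquad
|g_t-\mathcal GV_t|\le\lambda(8+2\mathcal EV_t).
$$

*Proof.* Fix a pair. If $\mu=0$, take $x_t=0$ and $g_t=\mathcal GV_t$. Otherwise put
$$
n_t=X_{t+1}-X_t-\alpha\mu\,\mathcal GV_t,\qquad b_t=\alpha\mu\lambda(8+2\mathcal EV_t).
$$
Let $z_0=0$, and let $z_{t+1}$ be the point of $[z_t+n_t-b_t,\,z_t+n_t+b_t]$ nearest to zero.

Suppose $z_t>0$, and let $t'<t$ be the last index with $z_{t'}\le0$. Then $z_t\le\sum_{j=t'}^{t-1}(n_j-b_j)\le\alpha\iota/\lambda$ by Lemma A.1. The case $z_t<0$ is symmetric. Take $x_t=X_t-z_t$. ∎

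The next lemma shows that suitable weights absorb the perturbation.

**Lemma B.2.** *Let $\kappa>0$ and $\eta\ge0$. Suppose that $v\ge-1$, $0\le u-v\le\sqrt H$, $0\le\kappa u\le1$ and $|g-\mathcal Gv|\le\eta+\frac\kappa8\mathcal Ev$. Then*
$$
(1+\kappa u)g\le\mathcal G\big(v+\tfrac\kappa2v^2\big)+6\kappa H+2\eta,
$$
$$
(1-\kappa u)g\ge\mathcal G\big(v-\tfrac\kappa2v^2\big)-6\kappa H-2\eta.
$$

*Proof.* We have $\mathcal Gv=r-v/H+\gamma(Pv-v)$. The inequality $ab\le a^2+b^2/4$ gives
$$
(u-v)\mathcal Gv\le3\sqrt H+H+\tfrac14\mathcal Ev.
$$
Also $rv-v^2/(2H)\le2H$. Adding (4) yields
$$
u\,\mathcal Gv\le\tfrac12\mathcal L(v^2)-\tfrac14\mathcal Ev+6H.
$$
Both claims follow, because $(1\pm\kappa u)|g-\mathcal Gv|\le2\eta+\frac\kappa4\mathcal Ev$. ∎

### B.2 Near-monotonicity

**Proposition B.3.** *For all $0\le i\le n\le T$, we have $V_n\ge V_i-\sqrt H/2$.*

*Proof.* Take $x_t,g_t$ from Lemma B.1 with $\lambda_1$. Put
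$$
e=\frac{\alpha\iota}{\lambda_1}\le2^{-7}H^{-1/2},\qquad\kappa=32\lambda_1=2^{-8}H^{-3/2},
$$
$$
v_t=\max_ax_t(\cdot,a),\qquad u_t=\max_{0\le j\le t}v_j,\qquad w_t^\pm=1\pm\kappa u_t.
$$
Then $|v_t-V_t|\le e$. Hence $-1\le v_t\le3H$, $0\le u_t\le3H$, and $|v_{t+1}-v_t|\le2\alpha H+2e\le1/3$. Both weights are positive, $w^+$ is nondecreasing in time, and $w^-$ is nonincreasing. Since $\mathcal EV_t\le2\mathcal Ev_t+8e^2$,
$$
|g_t-\mathcal Gv_t|\le(2e+\kappa)+\tfrac\kappa8\mathcal Ev_t.
$$

We prove $u_n-v_n\le\frac38\sqrt H$ by induction on $n$. This suffices, as $2e\le\frac18\sqrt H$. The case $n=0$ is trivial. If the claim holds before time $n$, then $u_t-v_t\le\sqrt H$ for all $t\le n$.

**Step 1: weighted values.** Define $y_t^\pm=\sum_{j=0}^{t-1}w_j^\pm(v_{j+1}-v_j)$. Whenever $u_{j+1}>u_j$, we have $v_{j+1}=u_{j+1}$. Summation by parts therefore gives
$$
\sum_{j<t}u_j(v_{j+1}-v_j)=\tfrac12v_t^2-\tfrac12(u_t-v_t)^2-\tfrac12\sum_{j<t}(u_{j+1}-u_j)^2.
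$$
The last sum is at most $\frac13\cdot3H$. So for $t\le n$,
$$
\big|y_t^\pm-(v_t\pm\tfrac\kappa2v_t^2)\big|\le\kappa H,\qquad|y_t^\pm-v_t|\le6\kappa H^2.
\tag{5}
$$
Extend $x,g,v,u,y^\pm$ by zero to negative times, and let $r_t=r\mathbf 1\{t\ge0\}$. Put $\omega=10\kappa H+4e$. Lemma B.2 and (5) give, for every integer $t<n$,
$$
w_t^+g_t\le r_t+\mathcal Ly_t^++\omega,\qquad w_t^-g_t\ge r_t+\mathcal Ly_t^--\omega.
\tag{6}
$$
For $t<0$ these inequalities are trivial.

**Step 2: adjacent windows.** Fix integers $p,q\ge1$ and define
$$
\Gamma_t=\frac1p\sum_{j=t-p}^{t-1}y_j^+-\frac1q\sum_{j=t}^{t+q-1}y_j^-.
$$
Fix $s$ and $t\le n-q$, and let $a$ maximize $x_t(s,\cdot)$. The gap $f_j=v_j(s)-x_j(s,a)$ is nonnegative, and $f_t=0$. Hence
$$
\sum_{j=t-p}^{t-1}w_j^+(f_{j+1}-f_j)=-w^+_{t-p}f_{t-p}-\sum_{j=t-p+1}^{t-1}(w_j^+-w_{j-1}^+)f_j\le0,
$$
$$
\sum_{j=t}^{t+q-1}w_j^-(f_{j+1}-f_j)=w^-_{t+q-1}f_{t+q}+\sum_{j=t+1}^{t+q-1}(w_{j-1}^--w_j^-)f_j\ge0.
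$$
Evaluating at $(s,a)$, we obtain
$$
\begin{aligned}
\Gamma_{t+1}-\Gamma_t
&=\frac{y_t^+-y_{t-p}^+}{p}-\frac{y_{t+q}^--y_t^-}{q}\\
&\le\alpha\mu\Big[\frac1p\sum_{j=t-p}^{t-1}w_j^+g_j-\frac1q\sum_{j=t}^{t+q-1}w_j^-g_j\Big]\\
&\le\alpha\mu\,[\mathcal L\Gamma_t+2\omega].
\end{aligned}
$$
The last line uses (6) and the fact that $r_j$ is nondecreasing in $j$.

Thus $\Gamma_{t+1}(s)$ is at most a convex combination of $\Gamma_t(s)$ and $\gamma P\Gamma_t+2\omega$. Since $\Gamma_{-q}=0$, induction on $t$ gives $\Gamma_t\le2\omega H$ for $-q\le t\le n-q+1$. This bound does not involve $\mu$.

**Step 3: closing the induction.** Take two adjacent windows in $\{0,\dots,n\}$. By Step 2 and (5), the mean of $v$ on the earlier window exceeds its mean on the later one by at most
$$
2\omega H+12\kappa H^2=32\kappa H^2+8eH\le\tfrac3{16}\sqrt H.
$$
For $i=n-1$, apply this to $\{i\}$ and $\{n\}$. For $i<n-1$, apply it to both adjacent pairs among $\{i\}$, $\{i+1,\dots,n-1\}$ and $\{n\}$. In each case $v_i-v_n\le\frac38\sqrt H$. ∎

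### B.3 Proof of Theorem 3.1

Now take $x_t,g_t$ from Lemma B.1 with $\lambda_2$. Then $|x_t-X_t|\le H/4$ and $x_t\le3H$. Redefine
$$
\kappa=16\lambda_2,\qquad\omega=7\kappa H,\qquad u_t=\max_{j\le t}V_j,\qquad w_t^\pm=1\pm\kappa u_t,
$$
and let $F^\pm=\frac1T\sum_{t<T}(V_t\pm\frac\kappa2V_t^2)$. Note that $\kappa u_t\le2^{-13}$.

By Proposition B.3, Lemma B.2 applies with $v=V_t$ and $\eta=\kappa/2$. Define
$$
S^\pm:=\sum_{t<T}w_t^\pm(x_{t+1}-x_t)=w^\pm_{T-1}x_T-\sum_{t=1}^{T-1}(w_t^\pm-w_{t-1}^\pm)x_t.
$$
Summing the lemma over time gives
$$
S^-\ge\alpha T\mu\,(\mathcal GF^--\omega),\qquad S^+\le\alpha T\mu\,(\mathcal GF^++\omega).
\tag{7}
$$

**The comparator.** The quantity $S^-$ is a convex combination of the $x_t$, so $S^-\le3H$. Also $\mathcal GF^-\le2H$, because $0\le F^-\le2H$. Therefore
$$
\mathcal GF^-\le\omega+3H\min\{1,1/(\alpha T\mu)\}.
$$
Telescoping along any policy $\pi$ gives
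$$
V^\pi-F^-=\mathbb E^\pi\sum_{i\ge0}\gamma^i\,\mathcal GF^-(s_i,a_i)\le\omega H+3\,\mathrm{Lag}^\pi.
$$

**The output.** Let $s$ maximize $F^+-V^{\hat\pi}$, and let $M$ be the maximum.

If $u_T(s)<H$, then $F^+(s)\le H+\kappa H^2/2$. Since $V^{\hat\pi}\ge H$, we get $M\le\omega H$.

If $u_T(s)\ge H$, Proposition B.3 gives $V_T(s)\ge H/2$. At the pair $(s,\hat\pi(s))$ we then have $x_T\ge H/4$, and so
$$
S^+\ge H/4-2^{-13}\cdot3H>0.
$$
By (7), $\mathcal GF^+>-\omega$ at this pair. Since $\mathcal GV^{\hat\pi}=0$ there, $M\le\gamma M+\omega$. Again $M\le\omega H$.

As $F^-\le F^+$, we conclude that $V^\pi-V^{\hat\pi}\le2\omega H+3\,\mathrm{Lag}^\pi$. Finally, $2\omega H=896\,\alpha H\iota$. ∎

## C Two-Timescale Max-share: Detailed Proofs

If $K<2^{12}$, then $\alpha T\le1$ and $\mathrm{Lag}^{\pi^\star}=H^2$, so Theorem 3.2 is trivial. Assume $K\ge2^{12}$. Then
$$
\mathrm{Lag}^{\pi^\star}\ge2^{12}H/K.
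\tag{8}
$$

The slow value $V_k$ is nondecreasing, and $kV_k=\sum_{j<k}Y_j$. By induction, $X_k\le H$ and $0\le V_k\le Y_k\le H$, because
$$
X_{k+1}(s,a)\le Y_k(s)+\alpha\tau\big(H-Y_k(s)\big).
$$
We work on the event of Lemma A.1 with $v_k=Y_k$, $B=H$ and $\lambda=4\alpha\iota/H$.

Define the action gap, the shortfall and the largest overshoot:
$$
\Delta=V^\star-Q^\star,\qquad x_k=V^\star-V_k,\qquad m=\max_{s,\ k\le K}\big(-x_k(s)\big)_+.
$$
Define also
$$
p=\frac{H}{\alpha\tau\mu},\qquad\eta=64\alpha\tau\iota\le\frac1{64H\iota^2},\qquad\varepsilon_0=48\alpha H\iota,\qquad\varepsilon_1=\varepsilon_0+\frac{2H}K\le\frac H3.
$$
Let $h=6\lambda\big(2H^2-(V^\star)^2\big)$, which lies in $[0,\varepsilon_0]$. For $k\ge1$, put
$$
y_k=\frac1k\sum_{j<k}\big(x_j-h+2m+\varepsilon_0\big).
$$
The summands are nonincreasing in $j$ and at least $|x_j|$. Hence
$$
0\le y_k\le y_j\le(k/j)\,y_k\qquad(1\le j\le k).
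\tag{9}
$$

### C.1 Two Bellman inequalities

Write each TD error in batch $j$ as
$$
[R+\gamma V^\star(s')-Q^\star(s,a)]-\Delta+[\gamma e_j(s')-e_j(s)],\qquad e_j=Y_j-V^\star.
$$
Within a batch, the first terms are martingale differences. Let $\sigma^2$ be their variance given $(s,a)$. Applying Cauchy–Schwarz to the other two terms gives
$$
\mathbb E_jD_j^2\le3\tau\mu\big[\sigma^2+\tau\Delta^2+2\tau\mathcal M(e_j^2)\big].
$$
Since $\mathcal GV^\star=-\Delta$, identity (4) gives
$$
\sigma^2\le2+2\mathcal EV^\star\le2\mathcal L\big((V^\star)^2\big)+4H+4H\Delta.
$$

Next, $|e_j|\le H$. The floor gives $|e_j|\le(Y_j-V_j)+|x_j|$. Also
$$
\frac1k\sum_{j<k}(Y_j-V_j)=\frac1k\sum_{j<k}x_j-x_k\le y_k.
$$
Therefore $\frac1k\sum_{j<k}e_j^2\le2Hy_k$. Combining these bounds with $\Delta\le H$ and $\eta=16\lambda\tau H$, we get, for $\mu>0$,
$$
\frac{\lambda}{\tau\mu k}\sum_{j<k}\mathbb E_jD_j^2\le-\mathcal Lh+\eta\Delta+\eta\mathcal My_k.
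$$

We have $X_k+H=\alpha\sum_{j<k}D_j$ and $\frac1k\sum_{j<k}\mathcal GY_j=\mathcal GV_k=-\Delta-\mathcal Lx_k$. Lemma A.1 thus gives, for $\mu>0$ and $1\le k\le K$,
$$
\Big|-\Delta-\mathcal Lx_k-\frac pk\Big(1+\frac{X_k}H\Big)\Big|\le\frac p{4k}-\mathcal Lh+\eta\Delta+\eta\mathcal My_k.
\tag{10}
$$
Since $X_k\le H$, every such pair satisfies
$$
-\mathcal L(x_k-h)\le2\Delta+\frac{3p}k+\eta\mathcal My_k.
\tag{11}
$$

Call $k$ a *rise* of $s$ if $V_k(s)>V_{k-1}(s)$. At a rise, the action $a$ recorded in round $k-1$ has $X_{k-1}(s,a)>0$. So $\mu(s,a)>0$ and $X_k(s,a)\ge-\alpha\tau H\ge-H/4$. At this pair, (10) gives
$$
-\mathcal L(x_k+h)\ge\frac\Delta2+\frac p{2k}-\eta\mathcal My_k.
\tag{12}
$$

### C.2 The current shortfall controls its time average

Let $n=\lceil H\log K\rceil$. Then $n\le H\iota$ and $\gamma^n\le1/K$.

**Lemma C.1.** *For $1\le k\le K$, we have $y_k\le12\iota\,(x_k+2\varepsilon_1)$.*

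*Proof.* At time zero, $-\mathcal L(x_0-h)=r+\Delta+\mathcal Lh\le2\Delta+3p$. Average this with (11) at times $1,\dots,k-1$. Using (9) and $2+\log K\le\iota$, we obtain
$$
-\mathcal Ly_k\le2\Delta+\frac{3\iota p}k+\eta\iota\,\mathcal My_k+\frac{2m+\varepsilon_0}H.
\tag{13}
$$

Put $c_1=1/(6\iota)$ and $b=c_1(2m+\varepsilon_0)$. At a rise, subtract $c$ times (13) from (12), where $0\le c\le c_1$. The resulting coefficients of $p$ and $\Delta$ are nonnegative, so
$$
-\mathcal L(x_k+h-cy_k)\ge-2\eta\,\mathcal My_k-b/H.
$$
Writing $\phi_k^c=cy_k-x_k-h-b$, this reads
$$
\phi_k^{c-2\eta}(s)\le\gamma\,\big(P\phi_k^{c+2\eta}\big)(s,a).
\tag{14}
$$

Let $\Phi(c)=\max_{s,\,1\le k\le K}\big(\phi_k^c(s)\big)_+$, which is nondecreasing in $c$. We claim that
$$
\Phi(c)\le\gamma\,\Phi(c+4\eta)\qquad(0\le c\le c_1-2\eta).
$$
Fix $(s,k)$. If $s$ has no rise up to time $k$, then $x_j(s)=V^\star(s)\ge0$ for $j\le k$, and so $\phi_k^c(s)\le0$. Otherwise let $k'\le k$ be its last rise. Then $x_k(s)=x_{k'}(s)$ and $y_k\le y_{k'}$, so $\phi_k^c(s)\le\phi_{k'}^c(s)$. Now apply (14) at time $k'$ with parameter $c+2\eta$. This proves the claim.

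We have $4\eta n\le c_1/2$ and $\Phi(c_1)\le2H$. Iterating the claim $n$ times gives $\Phi(c_1/2)\le2H/K$. Hence
$$
0\le\frac{y_k}{12\iota}\le x_k+\varepsilon_1+b.
$$
In particular $m\le\varepsilon_1+b$. Since $\iota\ge3$, we also have $b\le(2m+\varepsilon_1)/18$. Together these give $b\le\varepsilon_1$. ∎

### C.3 Proof of Theorem 3.2

Let $\nu=12\eta\iota\le3/(16H\iota)$ and $\theta=(1+\nu)/(1-\nu)$. Then $\theta^n\le2$.

**The slow value.** Put $u=x_K-h+3\varepsilon_1$. Then $0\le u\le2H$, and Lemma C.1 gives $\eta y_K\le\nu u$. At $a=\pi^\star(s)$ we have $\Delta=0$, so (11) yields
$$
u\le\theta\Big[3\min\Big\{H,\frac pK\Big\}+\frac{3\varepsilon_1}H+\gamma Pu\Big].
$$
When $p/K\ge H$ or $\mu=0$, this follows from $u\le2H$ instead. Since $p/K=H/(\alpha T\mu)$, iterating $n$ times gives
$$
u\le6\,\mathrm{Lag}^{\pi^\star}+6\varepsilon_1+\frac{4H}K\le6\,\mathrm{Lag}^{\pi^\star}+8\varepsilon_1.
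\tag{15}
$$

**The output.** Put $w_k=x_k+h+2\varepsilon_1$. Lemma C.1 gives $w_k\ge0$ and $\eta y_k\le\nu w_k$.

Suppose $s$ has a rise, and let $k$ be its last one. The action recorded at that rise is the final $\hat\pi(s)$. At this pair, (12) gives
$$
(1+\nu)w_k\ge\Delta/2+(1-\nu)\gamma Pw_k.
$$
We have $w_k(s)=w_K(s)$, and $w_k\ge w_K$ at all states. Therefore, at $(s,\hat\pi(s))$,
$$
\theta w_K\ge\Delta/2+\gamma Pw_K.
\tag{16}
$$

The loss $\ell=V^\star-V^{\hat\pi}$ satisfies $\ell=\Delta+\gamma P\ell$ along $\hat\pi$. We claim that $\ell\le2\theta^iw_K+\gamma^iH$ for every $i\ge0$. This is clear for $i=0$. At states with a rise, (16) gives the induction step. At states without one, $\ell\le V^\star=x_K\le w_K$.

Take $i=n$. Using $w_K\le u+\varepsilon_1$, then (15), then (8),
$$
\ell\le4w_K+\frac HK\le24\,\mathrm{Lag}^{\pi^\star}+36\varepsilon_0+\frac{73H}K\le25\,\mathrm{Lag}^{\pi^\star}+1728\,\alpha H\iota.
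$$
The Markovian statement follows from the coupling in Section 2. ∎

## D Lower Bounds

In each instance, $\rho$ is the state marginal of $\mu$.

### D.1 Proof of Theorem 3.3(a)

Take one state and two actions. Action 1 has reward $1/2$. Action 2 has a Bernoulli$(1/4)$ reward and is sampled with probability $1/(6T)$. With probability at least $\frac16\cdot\frac56\cdot\frac14>\frac1{30}$, action 2 is sampled exactly once and its reward is $1$. Consider this event.

Each sample of action 1 moves $Q(1)$ toward $1/2$ by a convex combination, since $\alpha(1+\beta/\pi_b(1))\le1$. Before action 2 is sampled, all TD errors are therefore nonnegative, and $V\le Q(1)\le1/2$. So the sample of action 2 has TD error at least $1/2$, and $A_T(2)\ge3\alpha\beta T$.

That sample increases $Q(1)$. Hence $Q(1)\ge-1$ throughout, and the TD errors of action 1 never exceed $3/2$. It follows that $A_T(1)\le\frac65\cdot\frac32\,\alpha\beta T<A_T(2)$. The greedy policy chooses action 2 and loses $1/4$. ∎

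### D.2 Proof of Theorem 3.3(b)

**A noisy instance.** Take one state and two equally likely actions. Action 1 has reward $1/2+g$, with $g\le1/2$ chosen below. Action 2 has a Bernoulli$(1/2)$ reward.

An updated entry is at most $(1-\alpha)X+\alpha R$, with equality for a greedy action. So $V_t\in[-1,1]$. The updated value of $\psi X$ is a convex combination of $\psi X$ and $R-(1-\psi)V$, so $\psi X_t\ge-1$. Thus TD errors are bounded by $3$.

The difference $Z_t=X_t(1)-X_t(2)$ satisfies
$$
Z_{t+1}=(1-\alpha\psi/2)Z_t+\alpha(g/2+\zeta_t).
$$
Here the $\zeta_t$ are martingale differences with $|\zeta_t|\le6$ and conditional variance at least $1/8$. Put
$$
w_t=(1-\alpha\psi/2)^{T-1-t},\qquad W=\sum_{t<T}w_t\le\frac2{\alpha\psi},\qquad M=\sum_{t<T}w_t\zeta_t.
$$
Then $Z_T=\alpha(gW/2+M)$.

Since $W/2\le\sum_tw_t^2\le W$, we have $\mathbb EM^2\ge W/16$. Azuma's inequality gives $\mathbb EM^4=O(W^2)$. By Hölder's inequality and $\mathbb EM=0$,
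$$
\mathbb E(-M)_+=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\gtrsim\sqrt W.
$$
The Paley–Zygmund inequality gives a universal $c_0\in(0,1/2]$ with $\mathbb P(M<-c_0\sqrt W)\ge c_0$. Choose $g=c_0\sqrt{\alpha\psi}$. On this event $Z_T<0$, so the loss is $c_0\sqrt{\alpha\psi}$.

**A lagging instance.** Let one state have mass $p=\min\{1,1/(\alpha T)\}$. There, a good action has reward $1$ and behavior probability $1/256$, and a bad action has reward $1/2$. Any remaining mass goes to a state with two identical, equally likely actions. Then $\mathcal C^{\pi^\star}\le258$.

Let $n=pT$, so that $1\le n\le1/\alpha$. By Markov's inequality, the good action is sampled at most $n/32$ times with probability at least $7/8$. By Paley–Zygmund, the bad action is sampled more than $n/4$ times with probability at least $1/4$. Both happen with probability at least $1/8$. Consider this event.

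Let $x_0$ be the initial entry, and put $L=x_0+\alpha n/16\le1/16$. By induction, both entries are nondecreasing and stay in $[x_0,1/2]$, and the good entry gains at most $2\alpha$ per sample. So the good entry never exceeds $L$. While the bad entry is at most $L$, it gains at least $\alpha/4$ per sample. It therefore ends above $L$, and the loss is $p/2$.

**Combining the two.** If $\alpha T\le1$, the second instance has loss $1/2$. Otherwise the larger of the two losses is at least
$$
\big(c_0\sqrt{\alpha\psi}\big)^{2/3}\Big(\frac1{2\alpha T}\Big)^{1/3}\ge c_0\Big(\frac\psi T\Big)^{1/3}.
$$
Taking $c=\min\{c_0,1/8\}$ completes the proof. ∎
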